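# Monotone TwIST Can Simulate Any Computation: A Sharp Threshold for Undecidable Convergence of Two-Step Shrinkage/Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-step iterative shrinkage/thresholding algorithm (TwIST) of Bioucas-Dias and Figueiredo comes with a recommended tuning, under which every matrix in its error recursion has spectral radius below one. It also has a variant, MTwIST, that never increases the objective. We determine how far a convergence theory for this tuning can be taken. Let the eigenvalues of $\mathbf K^T\mathbf K$ lie in $[\kappa,1]$. If $1/\kappa<9+4\sqrt5$, a threshold known from the heavy-ball method, both algorithms converge for every convex regularizer. If $1/\kappa>9+4\sqrt5$ and $\sqrt\kappa$ is rational, we construct a single rational operator $\mathbf K$ for which it is undecidable, given the observation, whether either algorithm converges from the zero vector in exact arithmetic. The regularizer is the $\ell^1$ norm or the one-dimensional total variation. On the nonconvergent runs that we construct, the objective decreases strictly at every step. On convergent runs, no computable function of the size of the data bounds the time needed to reach a fixed accuracy.

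**Key Words:** Inverse problems, shrinkage/thresholding, heavy-ball method, monotone algorithms, total variation, undecidability.

## I. INTRODUCTION

### A. Problem Formulation

Many linear inverse problems are solved by minimizing

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf K\mathbf x\|^2+\lambda\Phi(\mathbf x),\qquad \mathbf x\in\mathbb R^m, \tag{1}$$

where $\lambda>0$ and $\Phi$ is convex, proper and lower semicontinuous. We assume throughout that

$$\kappa\mathbf I\preceq\mathbf K^T\mathbf K\preceq\mathbf I,\qquad 0<\kappa<1, \tag{2}$$

so that $f$ is strongly convex and has a unique minimizer $\hat{\mathbf x}$.

TwIST [1] combines a shrinkage step with the two latest iterates, using parameters $\alpha$ and $\beta$. Theorem 4 of [1] proves convergence for a range of parameters with $\alpha\le1$. The tuning responsible for the speed of the method has $\alpha>1$. For that tuning, the theorem shows that the error is multiplied at each step by a matrix of spectral radius $(1-\sqrt\kappa)/(1+\sqrt\kappa)$.

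Its authors note that this does not imply convergence, because the matrix changes from step to step, and they point to the difficulty of bounding a joint spectral radius. They also propose MTwIST, which rejects any step that would increase $f$. Both algorithms converged in all their experiments.

We ask whether that analysis can be completed. Does the monotonicity test guarantee convergence? If not, can one at least tell from $\mathbf K$ and $\mathbf y$, for a standard regularizer, whether a run will converge?

### B. Previous Results

After a linear change of variables, TwIST with the recommended tuning is Polyak's heavy-ball method [2]. Lessard, Recht and Packard [3] found a smooth strongly convex function on which that method cycles. Badithela and Seiler [4] located the condition number, $9+4\sqrt5$, at which such cycles appear. Goujaud, Taylor and Dieuleveut [5] used cycles to show that no tuning is accelerated on all smooth strongly convex functions. Recent work treats dimension one [6] and failure from rest [7]. These counterexamples are periodic orbits of the method without a safeguard, on functions designed for the purpose.

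Undecidability is known for boundedness of matrix products [8], for piecewise affine maps and recurrent networks [9], [10], and for stability of saturated linear systems [11]. Online gradient descent can encode PSPACE computations [12]. Those constructions have freedoms that are absent here. In TwIST the coupling matrix is symmetric, the data do not change with time, and every affine piece is stable. In MTwIST, moreover, a strongly convex objective is nonincreasing along the run.

### C. Contributions

For every $\kappa$ with rational square root and $1/\kappa>9+4\sqrt5$, we show that TwIST and MTwIST with the recommended tuning can simulate any counter machine, and converge exactly when it halts. The operator is fixed, the initial vector is zero, and the regularizer is the $\ell^1$ norm or the one-dimensional total variation (TV). The input of the machine enters only through $\mathbf y$.

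In particular, MTwIST can fail to converge even for an injective operator, and its objective values can decrease strictly to a nonoptimal limit. The threshold cannot be lowered, since below it both algorithms always converge. This last statement is essentially the result of [4] transferred to (1), and we include a short proof.

We borrow several ideas. The energy estimate is the multiplier argument of [13], [3], [4]. Keeping a history and undoing scratch computations is Bennett's method [14]. Storing data in parametrically driven oscillations goes back to the parametron [15]. Driving a symmetric network by a much larger clock appears in work on Hopfield networks [16].

### D. Summary of the Paper

Section II defines the algorithms, and Section III states the main theorem. Section IV presents the two propositions on which it rests. The proofs are in the appendices.

## II. TWIST AND MTWIST

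Let $\Psi_\lambda$ be the proximal map of $\lambda\Phi$, and put

$$\mathbf U=\mathbf I-\mathbf K^T\mathbf K,\qquad \Gamma(\mathbf x)=\Psi_\lambda(\mathbf U\mathbf x+\mathbf K^T\mathbf y).$$

TwIST sets $\mathbf x_1=\Gamma(\mathbf x_0)$ and $\mathbf x_{t+1}=(1-\alpha)\mathbf x_{t-1}+(\alpha-\beta)\mathbf x_t+\beta\Gamma(\mathbf x_t)$. We always use the tuning of [1, Theorem 4 (ii)], which is

$$\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad \mu=\rho^2,\qquad \alpha=1+\mu,\qquad \beta=(1+\rho)^2. \tag{3}$$

Then $\beta(1-\kappa)=4\rho$, and the recursion becomes

$$\mathbf x_{t+1}+2\rho\,\mathbf x_t+\mu\,\mathbf x_{t-1}=\beta\,\Gamma(\mathbf x_t). \tag{4}$$

MTwIST accepts the point given by (4) if its objective value is at most $f(\mathbf x_t)$. Otherwise it *falls back* to $\mathbf x_{t+1}=\Gamma(\mathbf x_t)$. Our results hold whether this test is first applied to $\mathbf x_2$ or to $\mathbf x_3$.

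The condition $1/\kappa>9+4\sqrt5$ is equivalent to $\rho>\rho_*=(\sqrt5-1)/2$, that is, to $\rho^2+\rho>1$.

For $|s|\le2\rho$, both characteristic roots of $w_{t+1}+\mu w_{t-1}=sw_t$ have modulus $\rho$. In particular, (4) passes $\beta\Gamma(\mathbf x_t)$ through a stable filter with impulse response $k(-\rho)^{k-1}$, $k\ge1$. Hence $\Gamma(\mathbf x_t)\to\hat{\mathbf x}$ implies $\mathbf x_t\to\hat{\mathbf x}$. We also need two standard facts.

*Lemma 1:*

**(a)** We have $f(\Gamma(\mathbf x))-f(\hat{\mathbf x})\le(1-\kappa)(f(\mathbf x)-f(\hat{\mathbf x}))$. Consequently, an MTwIST run with infinitely many fallbacks converges to $\hat{\mathbf x}$.

**(b)** If (4) holds, then $\mathbf u_t=\mathbf U^{1/2}(\mathbf x_t-\hat{\mathbf x})$ satisfies
$$\mathbf u_{t+1}+2\rho\,\mathbf u_t+\mu\,\mathbf u_{t-1}=\nabla\varphi(\mathbf u_t),$$
where $\varphi$ is convex, $\nabla\varphi$ is $4\rho$-Lipschitz, and $\varphi$ and $\nabla\varphi$ vanish at the origin. Moreover,

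$$\|\mathbf u_{t+1}+\mu\mathbf u_{t-1}\|\le2\rho\|\mathbf u_t\|,\qquad \|\Gamma(\mathbf x_t)-\hat{\mathbf x}\|\le\|\mathbf u_t\|. \tag{5}$$

*Proof:* The point $\Gamma(\mathbf x)$ minimizes $f(\mathbf z)+\frac12(\mathbf z-\mathbf x)^T\mathbf U(\mathbf z-\mathbf x)$. Comparing with $\mathbf z=(1-\kappa)\mathbf x+\kappa\hat{\mathbf x}$ and using strong convexity gives (a).

For (b), the map $\Psi_\lambda$ is the 1-Lipschitz gradient of a convex function. We can therefore take
$$\nabla\varphi(\mathbf u)=\beta\mathbf U^{1/2}\big[\Psi_\lambda(\mathbf U^{1/2}\mathbf u+\mathbf U\hat{\mathbf x}+\mathbf K^T\mathbf y)-\hat{\mathbf x}\big].$$
Then $\nabla\varphi-2\rho\mathbf I$ is $2\rho$-Lipschitz, and (5) follows. ∎

## III. THE LIMIT OF A CONVERGENCE THEORY

A *counter machine* has finitely many states and finitely many nonnegative integer counters. Depending on its state and on which counters vanish, it moves to a new state and changes each counter by at most one. Let $T(n)\le\infty$ be its running time when the first counter starts at $n$ and the others at zero. There is a counter machine for which $\{n:T(n)<\infty\}$ is undecidable [17].

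*Theorem 1:* Let $\alpha$ and $\beta$ be given by (3).

**(i)** If $1/\kappa<9+4\sqrt5$, then TwIST and MTwIST converge to $\hat{\mathbf x}$, from every $\mathbf x_0$, on every problem (1) satisfying (2).

**(ii)** Let $1/\kappa>9+4\sqrt5$, with $\sqrt\kappa$ rational. Let $\Phi(\mathbf x)=\sum_j|x_j|$ or $\Phi(\mathbf x)=\sum_j|x_{j+1}-x_j|$, and let $\lambda=1$ and $\mathbf x_0=\mathbf 0$. For every counter machine there are a rational matrix $\mathbf K$, such that $\mathbf K^T\mathbf K$ has extreme eigenvalues $\kappa$ and $1$, and a bounded computable sequence of rational vectors $\mathbf y_n$, with the following properties when $\mathbf y=\mathbf y_n$.

- **(a)** If $T(n)<\infty$, both algorithms converge to $\hat{\mathbf x}$.
- **(b)** If $T(n)=\infty$, neither algorithm converges to any point.
- **(c)** For all $t<T(n)$, the two algorithms have the same iterates, $f(\mathbf x_{t+1})<f(\mathbf x_t)$, and $\|\mathbf x_t-\hat{\mathbf x}\|\ge1$.

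The values of $1/\kappa$ covered by (ii) are dense above the threshold. They include $25$, $10^2$ and $10^4$.

*Corollary 1:* For $\kappa$, $\Phi$, $\lambda$ and $\mathbf x_0$ as in (ii), there is a fixed rational $\mathbf K$ satisfying (2) such that, for each of the two algorithms:

1. The set of rational observations on which it converges is undecidable.
2. On that set, no computable function of the bit length of $\mathbf y$ bounds the first time at which $\|\mathbf x_t-\hat{\mathbf x}\|<1$.

*Proof:* Use a machine with an undecidable halting set. The first claim follows from (a) and (b). By (c), a bound as in the second claim would give a computable bound on every finite $T(n)$, and so would decide halting. ∎

The spectral radius statement of [1] holds at every step of all these runs. Thus no decidable condition on the data can be added to it to give a necessary and sufficient criterion for convergence.

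## IV. SIMULATION AND THE EFFECT OF A FALLBACK

### A. Symmetric Networks

Write $s_+=\max(s,0)$ and $s_-=(-s)_+$. A *network* is the gradient $H$ of a function

$$\tfrac12\mathbf u^T\mathbf S\mathbf u+\mathbf c^T\mathbf u+\sum_j\frac{\epsilon_j}{2}\,\ell_j(\mathbf u)_+^2,\qquad \ell_j(\mathbf u)=\mathbf a_j^T\mathbf u+b_j,$$

where $\mathbf S$ is symmetric and all data are rational. The terms of the sum are called *units*. Their weights $\epsilon_j$ may have either sign. The network is *admissible* if

$$\mathbf S^-:=\mathbf S+\sum_{\epsilon_j<0}\epsilon_j\mathbf a_j\mathbf a_j^T\succ-2\rho\mathbf I,\qquad \mathbf S^+:=\mathbf S+\sum_{\epsilon_j>0}\epsilon_j\mathbf a_j\mathbf a_j^T\prec2\rho\mathbf I.$$

Adding finitely many given units with small enough weights preserves admissibility. An *orbit* is a solution of

$$\mathbf u_{t+1}+\mu\,\mathbf u_{t-1}=H(\mathbf u_t). \tag{6}$$

A *rest point* is a constant orbit. It is *regular* if no $\ell_j$ vanishes there.

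*Proposition 1:* Let $\rho\in\,]\rho_*,1[$ be rational, and fix a counter machine. There exist

- an admissible network with a regular rest point $\mathbf u^*$ whose first coordinate is zero,
- an even integer $N$, an $N$-periodic sequence $\bar{\mathbf u}_t$, and constants $\tau\in\,]\rho^N,1[$ and $C$,
- rational affine forms $\ell^0,\ell^1$ that are negative at $\mathbf u^*$,

with the following property. From any initial configuration of the machine, with running time $1\le T\le\infty$, one can compute rational $\mathbf u_0,\mathbf u_1$ whose orbit is bounded by $C$ and satisfies:

**(a)** If $T<\infty$, then $\mathbf u_t\to\mathbf u^*$.

**(b)** For $t\le NT$, we have $\|\mathbf u_t-\bar{\mathbf u}_t\|\le C\tau^{t/N}$, and the first coordinate cycles through three distinct values of modulus at least $1$.

**(c)** For $t\le NT$ and $l\in\{0,1\}$, the number $\ell^l(\mathbf u_t)_+$ equals $\tau^k$ if $t=kN+l$, and is zero otherwise.

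The computation thus takes place in an exponentially decaying perturbation of a periodic motion. This decay is what allows the objective to decrease forever.

### B. Nearly Nonnegative Runs

We will realize networks by objectives of the form

$$F(\mathbf x)=\tfrac12\mathbf x^T(\mathbf I-\mathbf U)\mathbf x-\mathbf b^T\mathbf x+2\sum_j\lambda_j(x_j)_-. \tag{7}$$

Since $2s_-=|s|-s$, this is (1) with a weighted $\ell^1$ norm, up to a constant. Its shrinkage step is $\Gamma(\mathbf x)=(\mathbf U\mathbf x+\mathbf b)_+$ whenever $(\mathbf U\mathbf x+\mathbf b)_j\ge-2\lambda_j$ for all $j$.

*Proposition 2:* Fix $\mathbf 0\preceq\mathbf U\preceq(1-\kappa)\mathbf I$ and $R,\delta>0$. There is a number $\lambda_0$ with the following property. Suppose that $\|\mathbf b\|\le R$, that all $\lambda_j\ge\lambda_0$, and that $\hat{\mathbf x}=(\mathbf U\hat{\mathbf x}+\mathbf b)_+$, where every entry of $\mathbf U\hat{\mathbf x}+\mathbf b$ has modulus at least $\delta$. Then every sequence satisfying (4), with $F(\mathbf x_t)\le R$ for all $t$, converges to $\hat{\mathbf x}$.

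In our construction, a fallback produces a nonnegative vector and so removes the last term of (7). Monotonicity then keeps that term bounded, and Proposition 2 gives convergence regardless of when later fallbacks occur.

## V. CONCLUDING REMARKS

For the recommended tuning, the convergence guarantee for TwIST and MTwIST extends to all condition numbers below $9+4\sqrt5$. At a dense set of larger condition numbers, convergence is undecidable for a fixed operator, with either $\ell^1$ or TV regularization. The monotonicity test does not move this threshold. By Lemma 1 (a), the stronger acceptance test $f(\mathbf z)\le f(\Gamma(\mathbf x_t))$ does ensure convergence for every $\kappa$.

Our operators are very large and are not designed to be convolutions. The observations are special, and the simulation requires exact arithmetic. The theorem is therefore compatible with the experiments of [1]. We leave open whether MTwIST converges for almost every observation.

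## APPENDIX A: ENERGY ESTIMATES

### A.1. An Identity

For any sequence $(\mathbf u_t)$ and scalars $a,b$, put
$$\mathbf p_t=\mathbf u_{t+1}+a\mathbf u_t+\mu\mathbf u_{t-1},\qquad \mathbf n_t=(a+b)\mathbf u_t-\mathbf p_t.$$
We use two choices of parameters.

*Case 1:* $\rho<\rho_*$ and $a=b=2\rho$. With $\chi=1-\rho-\rho^2>0$, let
$$D_t=\tfrac12\|\rho(\mathbf u_{t+1}-\mathbf u_{t-2})+\chi(\mathbf u_t-\mathbf u_{t-1})\|^2+2\rho\chi\|\mathbf u_t-\mathbf u_{t-1}\|^2.$$

*Case 2:* $\rho>\rho_*$, $a=1+\mu-\mu^2$ and $b=b_0:=1/\mu-1-\mu$. Let $D_t=\frac\mu2\|\mathbf u_{t+1}-\mathbf u_{t-2}\|^2$. Here $1<a<2\rho$ and $-1<b_0<2\rho$, because
$$a-2\rho=(1-\rho)^2-\rho^4,\qquad \mu(b_0-2\rho)=1-(\rho+\rho^2)^2.$$

*Lemma 2:* In both cases there is a nonnegative quadratic form $V_t=V(\mathbf u_{t+1},\mathbf u_t,\mathbf u_{t-1})$ such that

$$-\langle\mathbf n_t,\mathbf p_t-\mathbf p_{t-1}\rangle=D_t+V_t-V_{t-1}. \tag{8}$$

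In Case 2, $V$ is positive definite.

*Proof:* Two linear combinations of the products $\langle\mathbf u_i,\mathbf u_j\rangle$, $t-2\le i,j\le t+1$, differ by an expression $V_t-V_{t-1}$ if their coefficients have the same sum at each lag $|i-j|$. On the left of (8), the sums at lags $0,2,3$ are
$$1+b-ab+\mu^2-a\mu,\qquad 2\mu-a+b\mu,\qquad-\mu.$$
In Case 1 these are $1+2\rho-4\rho^2-2\rho^3+\rho^4$, $-2\rho\chi$ and $-\mu$. In Case 2 they are $\mu$, $0$ and $-\mu$. In both cases they agree with the sums for $D_t$. The sums at lag $1$ then agree as well, since both expressions vanish on constant sequences.

Extend any triple $(\mathbf u_{-1},\mathbf u_0,\mathbf u_1)$ by imposing $\mathbf n_t=\mathbf 0$ for $t\ge1$. Since $|b|\le2\rho$, the sequence tends to zero, and (8) gives $V_0=\sum_{t\ge1}D_t\ge0$. In Case 2 this sum vanishes only if the sequence is 3-periodic, hence zero. ∎

### A.2. Proof of Theorem 1 (i)

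By Lemma 1 (a), it suffices to prove convergence of (4) from an arbitrary initial pair. Take $\mathbf u_t$ and $\varphi$ from Lemma 1 (b), and use Case 1, so that $\mathbf p_t=\nabla\varphi(\mathbf u_t)$.

The function $\psi=4\rho\varphi^*-\frac12\|\cdot\|^2$ is convex and nonnegative, and $\mathbf n_t\in\partial\psi(\mathbf p_t)$. Thus (8) gives
$$V_t+\psi(\mathbf p_t)\le V_{t-1}+\psi(\mathbf p_{t-1})-D_t.$$
Hence $D_t\to0$, and so $\mathbf u_t-\mathbf u_{t-1}\to\mathbf 0$. By (5), $(1+\mu-2\rho)\|\mathbf u_t\|\to0$ and $\Gamma(\mathbf x_t)\to\hat{\mathbf x}$. Therefore $\mathbf x_t\to\hat{\mathbf x}$. ∎

### A.3. Proof of Proposition 2

Implied constants depend only on $\kappa,\mathbf U,R$. The bound $F(\mathbf x_t)\le R$ gives $\|\mathbf x_t\|=O(1)$ and $\|(\mathbf x_t)_-\|=O(1/\lambda_0)$. Also $\|\hat{\mathbf x}\|\le R/\kappa$. For large $\lambda_0$, therefore, $\hat{\mathbf x}$ minimizes $F$, and $\Gamma(\mathbf x_t)=(\mathbf v_t)_+$ with $\mathbf v_t=\mathbf U\mathbf x_t+\mathbf b$. Equation (4) reads

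$$\mathbf x_{t+1}+\mu\mathbf x_{t-1}-(\beta\mathbf U-2\rho\mathbf I)\mathbf x_t-\beta\mathbf b=\beta(\mathbf v_t)_-. \tag{9}$$

If $v_{t,j}<0$, then $x_{t+1,j}+2\rho x_{t,j}+\mu x_{t-1,j}=0$. Each of these three coordinates is at least $-O(1/\lambda_0)$, so each has modulus $O(1/\lambda_0)$.

Take the inner product of (9) with $\mathbf x_{t+1}-\mathbf x_{t-1}$. The right side gives $O(1/\lambda_0)$. Since $\mathbf U$ is symmetric, the left side gives $\frac{1-\mu}2\|\mathbf x_{t+1}-\mathbf x_{t-1}\|^2$ plus the increment of a bounded sequence. Averaging over time, we find a $t$ with
$$\|\mathbf x_{t+1}-\mathbf x_{t-1}\|+\|\mathbf x_{t+2}-\mathbf x_t\|=O(\varepsilon),\qquad\varepsilon=\lambda_0^{-1/2}.$$

Apply (5) at $t$ and at $t+1$. Since $1+\mu>2\rho$, both $\mathbf u_t$ and $\mathbf u_{t+1}$ are $O(\varepsilon)$. With $\mathbf e_t=\mathbf x_t-\hat{\mathbf x}$, equations (4) and (5) now show that
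$$(1+\mu)\mathbf e_{t+1}+2\rho\mathbf e_t=O(\varepsilon),\qquad(1+\mu)\mathbf e_t+2\rho\mathbf e_{t+1}=O(\varepsilon).$$
Hence $\mathbf e_t$ and $\mathbf e_{t+1}$ are $O(\varepsilon)$.

For large $\lambda_0$ and $\|\mathbf x-\hat{\mathbf x}\|<\delta$, we have $\Gamma(\mathbf x)-\hat{\mathbf x}=\mathbf B\mathbf U(\mathbf x-\hat{\mathbf x})$, where $\mathbf B$ is a diagonal 0–1 matrix. The eigenvalues of $\mathbf B\mathbf U$ lie in $[0,1-\kappa]$, so the local recursion has spectral radius $\rho$. There are finitely many possible $\mathbf B$, so it attracts a neighborhood whose size is independent of $\mathbf b$ and of the weights. For large $\lambda_0$, that neighborhood contains $(\mathbf x_t,\mathbf x_{t+1})$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

We construct an oscillator that arbitrarily small impulses can stop (B.1), derive clocks of long period from it (B.2), and use these to run a program (B.3, B.4). We then convert the system into a network (B.5) and let the halting state stop the oscillator (B.6).

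### B.1. The Oscillator

*Lemma 3:* There are an admissible scalar network $h$, linear near $0$, and a rational 3-periodic orbit $(e_t)$ of $h$ with the following properties. For some $\delta>0$, the three intervals $[e_t-\delta,e_t+\delta]$ are disjoint and omit $0$. There are rationals $\Lambda>1$ and $\eta_0>0$, and a pair $\boldsymbol\omega^*$ whose orbit tends to $0$, such that the orbit $(\omega_t)$ starting at $(e_0,\ e_1-\eta_0\Lambda^{-j})$ satisfies:

- $|\omega_t-e_t|\le\delta$ and $\omega_t\le e_0$ for $0\le t\le3j+1$;
- $(\omega_{3j},\omega_{3j+1})\to\boldsymbol\omega^*$ as $j\to\infty$.

*Proof:* Take $a,b_0$ from Case 2, and let
$$(e_0,e_1,e_2)=(a^2-\mu,\ 1-a\mu,\ \mu^2-a).$$
Then $e_2<0<e_1<e_0$, since $e_1=(1-\mu)^2(1+\mu)$ and $e_0-e_1=(a-1)(1+a+\mu)$. Using $(a-1)(b_0+\mu)=(1-\mu)^2$, one checks that
$$e_2+\mu e_0=-ae_1,\qquad e_0+\mu e_1=-ae_2,\qquad e_1+\mu e_2=-ae_0+(a+b_0)(e_0-e_1).$$
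For every $b\ge b_0$, therefore, $(e_t)$ is an orbit of
$$h(\omega)=-a\omega+(a+b)(\omega-\theta)_+,\qquad\theta=e_0-\frac{a+b_0}{a+b}(e_0-e_1)\in[e_1,e_0[.$$

*Instability.* Subtract a small nonnegative vector from $(e_0,e_1)$. After three steps, this deviation has been multiplied by
$$\mathbf M=\begin{bmatrix}a\mu&a^2-\mu\\ \mu(ab+\mu)&b(a^2-\mu)+a\mu\end{bmatrix}.$$
All entries are positive, since $\mu(ab_0+\mu)=(1-\mu^2)^2$ and $\det\mathbf M=\mu^3$. Also $\mathbf M(e_0,e_1)^T=(e_0,\ e_1+(a+b)\theta)^T$, so the Perron eigenvalue $\Lambda$ exceeds $1$.

The vectors $\Lambda^{-j}\mathbf M^j(0,1)^T$ converge to a positive eigenvector $\mathbf v$, which depends continuously on $b$. They are bounded uniformly for $b$ near $b_0$. Fix $\delta$ and then a small rational $\eta_0$. The two listed properties hold for all $b\ge b_0$ near $b_0$, with $\boldsymbol\omega^*=(e_0,e_1)-\eta_0\mathbf v$.

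*Convergence when $b=b_0$.* Along an orbit, $p_t=(a+b)(\omega_t-\theta)_+$. By (8), the energy $E_t=V_t+(a+b)\theta p_t$ satisfies

$$E_{t-1}-E_t=\tfrac\mu2(\omega_{t+1}-\omega_{t-2})^2+(a+b)^2(\theta-\omega_t)_+(\omega_{t-1}-\theta)_+. \tag{10}$$

So every orbit is bounded, and its limit pairs lie on 3-periodic orbits.

We claim that the only 3-periodic orbits are zero and the shifts of $(e_t)$. If all three values are at most $\theta$, the recursion is linear and stable, so the orbit is zero. If all are at least $\theta$, it is affine and stable, so the orbit is constant, which contradicts $|h(\omega)|\le2\rho|\omega|$. In the remaining case, shift time so that $\omega_0>\theta$. The right side of (10) vanishes on a periodic orbit. This forces first $\omega_1\ge\theta$, hence $\omega_2<\theta$, and then $\omega_1=\theta=e_1$. The equations at times $1$ and $2$ determine $\omega_0$ and $\omega_2$, because $a\mu\ne1$. This proves the claim.

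The pair $\boldsymbol\omega^*$ has a backward orbit through $(e_0,e_1)-\eta_0\Lambda^{-j}\mathbf v$. This orbit tends to the cycle and is not periodic. By (10), the forward orbit of $\boldsymbol\omega^*$ has smaller energy than the cycle, so it tends to $0$.

*Rationality.* Near $0$ the recursion is stable and independent of $b$. Thus the orbit of $\boldsymbol\omega^*$ still tends to $0$ when $b$ is slightly larger than $b_0$. Since $\Lambda+\mu^3/\Lambda=b(a^2-\mu)+2a\mu$, we can choose such a $b<2\rho$ with both $b$ and $\Lambda$ rational. ∎

From now on, $\tau=1/\Lambda$.

### B.2. Clocks

A *cascade* is a recursion whose first coordinate is the oscillator. Each further coordinate $w$ is either *forced* or *modulated*, which means, respectively,
$$w_{t+1}+\mu w_{t-1}=c(\ell_t)\qquad\text{or}\qquad w_{t+1}+\mu w_{t-1}=d(\ell_t)\,w_t.$$
Here $\ell_t$ is the value at time $t$ of a rational linear form in the earlier coordinates. The functions $c,d$ are step functions with rational values and finitely many jumps, at rational points. The function $d$ is nondecreasing, with values in $]-2\rho,2\rho[$.

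Our cascades have a rational periodic orbit $\bar{\mathbf u}_t$ with first coordinate $e_t$, and a rest point with first coordinate $0$. The *tube* consists of the segments obtained by moving the first coordinate of each $\bar{\mathbf u}_t$ by at most $\delta$. An *exit orbit* starts from $(\bar{\mathbf u}_{3j},\bar{\mathbf u}_{3j+1})$, for some $j$, with the first coordinates replaced by $\boldsymbol\omega^*$. There are finitely many exit orbits. We maintain the following property.

**(P)** Every exit orbit converges to the rest point. No step function is evaluated at a jump on the tube, on an exit orbit, or at the rest point.

An *$N$-clock* is a linear form that is $N$-periodic along $\bar{\mathbf u}_t$ and maps the first $N$ segments of the tube and the rest point to pairwise disjoint sets. Given an $N$-clock, we can perform two operations.

1. *Append any rational $N$-periodic sequence $s_t$, with any rational rest value $s^*$.* Use a forced coordinate, where $c$ equals $s_{t+1}+\mu s_{t-1}$ at phase $t$ and $(1+\mu)s^*$ at rest.
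2. *Append any rational periodic solution of $w_{t+1}+\mu w_{t-1}=s_tw_t$, where $s_t$ is rational, $N$-periodic, and $|s_t|<2\rho$.* First append $s_t$, with rest value $0$. Then modulate $w$ by a nondecreasing step function of that coordinate which fixes $0$ and every $s_t$. The rest value of $w$ is $0$.

Both operations can be made to preserve (P). Each jump may be placed anywhere in some open interval, and we place it outside the closure of the finitely many convergent sequences supplied by the exit orbits. Along an exit orbit, a new coordinate with rest value $w^*$ then eventually obeys $w_{t+1}+\mu w_{t-1}=(1+\mu)w^*$, so it converges to $w^*$.

The oscillator is a 3-clock. Appending a copy of $e_t$, with rest value $0$, gives a 3-clock that does not involve the first coordinate. We now double the period of such a clock $\ell$.

Every $N=3\cdot2^j$ is a sum of an odd number of twos and threes: for $j\ge1$, use three twos and $2^j-2$ threes. Concatenate the corresponding blocks $(1,1)$ and $(1,\frac54,1)$ with alternating signs. This gives a nowhere vanishing sequence with $w_{t+N}=-w_t$. The ratio $s_t=(w_{t+1}+\mu w_{t-1})/w_t$ is $N$-periodic, and its modulus is one of
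$$1-\mu,\qquad\tfrac54-\mu,\qquad|1-\tfrac54\mu|,\qquad\tfrac45(1+\mu).$$
The first three are below $1<2\rho$. The last is below $2\rho$ because $\frac12<\rho<2$. So we can append $w$. For small rational $\gamma\ne0$, the form $\ell+\gamma w$ is a $2N$-clock. Hence $N$-clocks exist for all $N=3\cdot2^j$.

### B.3. The Program

Give the halting state the number $1$, and give all other states nonpositive integers. Let the halting state be followed by an idle state that loops forever. Encode a configuration as $(s,2^{-n_1},\dots,2^{-n_p},z)$, where $s$ is the state and $z\in[0,1]$ records the history. Initially $z=0$.

These vectors lie in finitely many disjoint boxes $X_1,\dots,X_I$, obtained by fixing $s$ and restricting each counter coordinate to $\{1\}$ or to $[0,\frac12]$. On $X_i$, one step of the machine translates $s$ and multiplies the counter coordinates by $\frac12$, $1$ or $2$. Let it also send $z$ to $(z+2i)/(2I+1)$. The resulting affine maps $Q_i$ are invertible, and the boxes $Q_i(X_i)$ are disjoint.

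Let $d_i$ be the $\ell^1$ distance to $X_i$. For a large rational $C$, the coordinatewise expression
$$Q=\sum_i\big[(Q_i-Cd_i)_+-(-Q_i-Cd_i)_+\big]$$
equals $Q_i$ on $X_i$. It is built from rational affine operations and positive parts. The inverse step has an expression of the same kind.

Introduce a scale variable $\sigma>0$, and multiply every additive constant in these expressions by $\sigma$. We obtain expressions, built from linear operations and positive parts, for the map
$$\widehat Q:(\sigma\mathbf q,\sigma)\mapsto(\tau\sigma Q(\mathbf q),\tau\sigma)$$
and for its inverse, valid on scaled configurations and their images.

An *instruction* acts on real registers by

$$q_i\leftarrow q_i+c\,(\pm q_j)_+,\qquad i\ne j,\quad c\in\mathbb Q. \tag{11}$$

Two instructions add a multiple of $q_j$ to $q_i$. We can therefore evaluate either expression in scratch registers that start at zero, add the result to other registers, and clear the scratch registers by undoing the instructions. In this way a fixed list of instructions performs
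$$(\mathbf p,\mathbf 0)\to(\mathbf p,\widehat Q\mathbf p)\to(\mathbf 0,\widehat Q\mathbf p)\to(\widehat Q\mathbf p,\widehat Q\mathbf p)\to(\widehat Q\mathbf p,\mathbf 0).$$

Add a register $q_0$, initially zero, and replace (11) by the three instructions
$$q_0\leftarrow q_0+(\pm q_j)_+,\qquad q_i\leftarrow q_i+c\,(q_0)_+,\qquad q_0\leftarrow q_0-(\pm q_j)_+.$$
Now exactly one index in each instruction is $0$. Pad the list with instructions having $c=0$, until its length $J$ is a power of two.

Start with $\sigma=1$. After $k$ passes through the list, the scale register equals $\tau^k$. The positive part of the state register equals $\tau^k$ if $k=T$, and is zero otherwise. Throughout the next pass, all registers are $O(\tau^k)$, uniformly in the initial configuration.

### B.4. Executing the Program

Define a sequence of period $12$ by
$$(r_0,\dots,r_5)=(0,\mu,\mu,-\rho,-\rho,1),\qquad r_{t+6}=-r_t.$$
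It satisfies $r_{t+1}+\mu r_{t-1}=s_tr_t$, with the 6-periodic coefficients
$$(s_0,\dots,s_5)=(0,\ 1,\ \mu-\rho^{-1},\ 1-\rho^3,\ \mu-\rho^{-1},\ -\rho^3).$$
We have $\bar s=\max|s_t|<2\rho$, because $\rho^3+2\rho^2-1=(\rho+1)(\rho^2+\rho-1)>0$.

Let $M$ be a power of two, and take an $N$-clock with $N=12MJ$. Put $\phi_0=3$ and $\phi_j=2$ for $j\ne0$. Represent register $j$ by a modulated coordinate $w^j$ with coefficients $s_{t-\phi_j}$. It holds the value $q_j$ when $w^j_t=q_jr_{t-\phi_j}$. The registers are zero on the reference orbit $\bar{\mathbf u}_t$.

Assign to the $J$ instructions successive intervals of $12M$ times, modulo $N$. The *active times* of an instruction (11) are the $M$ times $t\equiv\phi_i\pmod{12}$ in its interval. Append a forced coordinate $g$, called its *gate*, which equals $0$ at the active times and $-C_g$ at all other times and at rest. Add to the right side of the recursion the gradient of

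$$\frac{c\mu}{2M}\big[(\ell+w^i)_+^2-\ell_+^2\big],\qquad\ell=\pm\frac{w^j}{r_{\phi_i-\phi_j}}+g. \tag{12}$$

The denominator is $r_{\pm1}\ne0$.

The registers are uniformly bounded. For large $C_g$, both units in (12) therefore have negative arguments at inactive times and at rest. At an active time, $w^i=0$ and $\ell=\pm q_j$. The gradient of (12) then vanishes in every coordinate except $w^i$, where it equals $c\mu(\pm q_j)_+/M$. Since $r_0=0$ and $r_1=\mu$, this changes $q_i$ by exactly $c(\pm q_j)_+/M$ and changes nothing else. The $M$ active times thus execute the instruction exactly.

Append two more gates $g^0,g^1$, active at $t\equiv0$ and $t\equiv1\pmod N$, respectively. Let the *last block* $\mathbf w$ consist of all registers and gates. No step function depends on it. Let $G(\mathbf w)$ be the sum of the gradients of the terms (12).

The weights in $G$ are $O(1/M)$, and its linear forms do not depend on $M$. Choose $M$ so large that

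- $\rho^N<\tau$;
- $G$ has Lipschitz constant below $1-\mu$;
- the matrices $\mathbf S^\pm$ of $G$ have norm below $2\rho-\bar s$.

Fix a closed ball containing all values of the last block during all executions of the program. From now on, allow the last block to range over this ball, both in the tube and in the initial pairs of exit orbits. Those initial pairs form a compact set $\mathcal E$.

After a fixed number of steps, the last block of every exit orbit satisfies
$$\mathbf w_{t+1}+\mu\mathbf w_{t-1}=(1+\mu)\mathbf w^*+G(\mathbf w_t),\qquad G(\mathbf w^*)=\mathbf 0,$$
where $\mathbf w^*$ is its rest value. By the Lipschitz bound, all exit orbits are uniformly bounded and converge to the rest point. So the closure $\mathcal C$ of the union of the tube and the exit orbits is compact and avoids all jumps.

### B.5. Making the Couplings Symmetric

*Lemma 4:* Let $H(\mathbf u)$ be an admissible network, and let $\mathcal C$ be a compact set of pairs $(\mathbf u,\mathbf w)$. Let the entries of a diagonal matrix $\mathbf D(\mathbf u)$ and of a vector $\mathbf c(\mathbf u)$ be rational step functions of rational linear forms, with no jump on $\mathcal C$. Suppose that those of $\mathbf D$ are nondecreasing, with values in $[-s,s]$. Let $G(\mathbf w)$ be a network whose matrices $\mathbf S^\pm$ have norm below $2\rho-s$.

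Then, for every large rational $L$, there is an admissible network whose value at $(L\mathbf u,\mathbf w)$, for $(\mathbf u,\mathbf w)$ near $\mathcal C$, is
$$\big(LH(\mathbf u),\ \mathbf D(\mathbf u)\mathbf w+\mathbf c(\mathbf u)+G(\mathbf w)\big).$$
Its units, other than those coming from $H$ and $G$, have nonzero arguments at these points.

*Proof:* Rescaling $H$ in this way does not change its matrices $\mathbf S^\pm$. The leftmost values of the step functions go into the affine part of the new network. For the jumps, use
$$\Pi(p,r)=\tfrac14\big[(p+r)_+^2+(p-r)_+^2-2p_+^2\big].$$
This equals $r^2/2$ if $p>|r|$, and zero if $p<-|r|$.

Consider a jump of size $\Delta$ at $\ell(\mathbf u)=\vartheta$, and put $p=C(\ell(\mathbf u)-\vartheta)$. For a jump of $D_{ii}$, add $\Delta\Pi(p,w_i)$ to the potential. For a jump of $c_i$, add
$$\epsilon\big[\Pi(p,w_i+\Delta/\epsilon)-\Pi(p,w_i)\big].$$
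Choose $\epsilon$ small, and then $C$ so large that $|p|>|r|$ on $\mathcal C$ in every term. These terms give the required gradient in $\mathbf w$, and zero gradient in $\mathbf u$.

The positive units of $\Pi(p,r)$ contribute $\nabla p\nabla p^T+\nabla r\nabla r^T$ to $\mathbf S^+$. Its negative unit contributes $-\nabla p\nabla p^T$ to $\mathbf S^-$. In the variables $(L\mathbf u,\mathbf w)$, we have $\nabla p=O(1/L)$.

Up to errors that are arbitrarily small for small $\epsilon$ and large $L$, the new matrices $\mathbf S^\pm$ are therefore block diagonal. The first block is that of $H$. The second is that of $G$, plus the diagonal matrix of the largest, respectively smallest, values of $\mathbf D$. The network is thus admissible. ∎

Apply Lemma 4 successively to the coordinates preceding the last block, with $G=0$ and the corresponding projections of $\mathcal C$. Then apply it to the whole last block. We obtain an admissible network $H_0$ that agrees with our recursion near $\mathcal C$, up to rescaling the coordinates outside the last block. Its rest point is regular.

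Its first coordinate is $L\omega$, where we may assume that all $L|e_t|\ge1$. We continue to describe states in the unscaled variables.

### B.6. Halting

Let $w^{\rm st}$ and $w^{\rm sc}$ represent the state and scale registers. Add to $H_0$ the gradient of

$$-\frac{\eta L^2}2\big[(\ell+\omega-e_0)_+^2-\ell_+^2\big],\qquad\ell=\frac{w^{\rm st}}{r_{-2}}+g^0,\qquad\eta=\eta_0\Lambda^{-j}. \tag{13}$$

For large $j$, the network remains admissible. Both new units have negative arguments at rest. Start the oscillator, clocks and gates on their periodic orbit, and load the initial configuration into the registers.

As long as the program runs correctly and $\omega\le e_0$, the term (13) has zero gradient, except at time $NT$. At that time $\omega=e_0$ and $\ell=\tau^T$. Its only effect is then to subtract $\eta\tau^T=\eta_0\Lambda^{-j-T}$ from $\omega_{NT+1}$. This proves (b). It also proves (c), with $\ell^l=w^{\rm sc}/r_{l-2}+g^l$, and boundedness when $T=\infty$.

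Suppose that $T<\infty$. By Lemma 3, the orbit stays in the tube, with $\omega\le e_0$, up to time $t_1+1$, where $t_1=NT+3(j+T)$. Meanwhile the program runs correctly in the idle state. As $j\to\infty$, the distance from $(\mathbf u_{t_1},\mathbf u_{t_1+1})$ to $\mathcal E$ tends to zero, uniformly in $T$ and in the initial configuration.

Near the rest point, the recursion is affine, stable and independent of $\eta$. Choose there an open, forward invariant, attracted neighborhood of the rest pair. By compactness, $H_0$ brings all of $\mathcal E$ into this neighborhood within a fixed number of steps. By continuity, the same holds for initial pairs close to $\mathcal E$ and for small $\eta$. A single large $j$ therefore gives (a) and the uniform bound. ∎

## APPENDIX C: PROOF OF THEOREM 1 (ii)

Precede the machine by a loop that empties an additional counter. The initial value $n_0\ge1$ of this counter will be chosen last. The running time is now $T\ge T(n)+n_0$, and it is finite exactly when $T(n)$ is.

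Apply Proposition 1, and put
$$t^*=N(T-1)\ge T(n),\qquad\nu=\tau^{1/N}\in\,]\rho,1[.$$
All constants below are independent of $n$ and $n_0$.

### C.1. Loading the Input

For $l=0,1$, add two units with argument $\ell^l$ and small opposite weights. They cancel in the dynamics, but will contribute to the objective.

Fix $i\in\{0,\dots,N-1\}$. We extend the network to a network $\widetilde H$ whose orbit starting from $\tilde{\mathbf u}_0=\mathbf 0$, $\tilde{\mathbf u}_1=\widetilde H(\mathbf 0)/\beta$ has old coordinates $\mathbf u_{t-3+i}$ for all $t\ge3$.

Append two coordinates obeying
$$z_{t+1}+\mu z_{t-1}=sz_t+(1+\mu-s)Z,$$
one with $s=0$ and one with $s=\rho$. Then $z_t=Z(1-\zeta_t)$, where $\zeta_0=1$ and $\zeta_1=(2\rho+s)/\beta\in\,]0,1[$.

- For $s=0$, we have $\zeta_{t+2}=-\mu\zeta_t$.
- For $s=\rho$, we have $\zeta_{t+3}=-\rho^3\zeta_t$ and $|\zeta_2|=\rho^2|3/\beta-1|<\rho^3$.

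Thus the first of these coordinates peaks at time $2$, and the second at time $3$. Each peak exceeds all other values of that coordinate, including its rest value, by a fixed positive multiple of $Z$.

For each of these two coordinates $z$, each old coordinate $u_k$, and each sign, add a *loading unit* $\frac\epsilon2(z\pm u_k+b)_+^2$, with a small fixed $\epsilon>0$. By choosing the biases $b$, we can prescribe any nonnegative arguments at the peak time. This lets us prescribe the old coordinates at times $3$ and $4$, and we make them $\mathbf u_i$ and $\mathbf u_{i+1}$.

The required arguments, and their effects on the two new coordinates, are bounded independently of $Z$. For large $Z$, every loading unit therefore has argument at most $-1$ at all other times and at the rest point $\tilde{\mathbf u}^*=(\mathbf u^*,Z,Z)$.

Only the loading biases depend on $n$, $n_0$ and $i$. They are rational, bounded and computable.

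### C.2. From the Network to a Shrinkage Problem

Use $\ell_+=\ell+(-\ell)_+$ in the gradient of every unit with negative weight. This expresses $2\rho\mathbf u+\widetilde H(\mathbf u)$ as the sum of the gradients of units with positive weights and an affine map with matrix $2\rho\mathbf I+\mathbf S^-\succ\mathbf 0$.

Every positive rational is a sum of rational squares. Thus, after division by $\beta$, each unit gives a sum of terms $\mathbf a(\mathbf a^T\mathbf u+b)_+$ with rational data. By rational diagonalization, the affine map divided by $\beta$ can be written as $2\sum_k\mathbf a_k(\mathbf a_k^T\mathbf u+\gamma_k)$. On any given ball, for large $B_0$, it equals
$$\sum_k\big[\mathbf a_k(\mathbf a_k^T\mathbf u+\gamma_k+B_0)_+-\mathbf a_k(-\mathbf a_k^T\mathbf u-\gamma_k+B_0)_+\big].$$

Collect all these terms as rows. On a ball containing the orbits of C.1 and their rest point, we obtain

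$$\frac{2\rho\mathbf u+\widetilde H(\mathbf u)}\beta=\mathbf A^T(\mathbf A\mathbf u+\mathbf b)_+,\qquad\mathbf A^T\mathbf A=\frac{2\rho\mathbf I+\mathbf S^+}\beta\prec(1-\kappa)\mathbf I. \tag{14}$$

The matrix $\mathbf A$ is fixed. Only the entries of $\mathbf b$ in the loading rows vary. For $l=0,1$, select a row whose affine form is a positive multiple of $\ell^l$, and call it a *monitor*. We may take the two multiples to be equal.

Let $F_i$ be the objective (7) with $\mathbf U=\mathbf A\mathbf A^T$. If all its weights are large, induction using (4) and (14) shows that its TwIST run from zero satisfies

$$\mathbf A^T\mathbf x^i_t=\tilde{\mathbf u}_t,\qquad\Gamma(\mathbf x^i_t)=(\mathbf A\tilde{\mathbf u}_t+\mathbf b)_+. \tag{15}$$

This run is uniformly bounded and does not depend on the weights.

Likewise, $\hat{\mathbf x}^i=(\mathbf A\tilde{\mathbf u}^*+\mathbf b)_+$ satisfies $\mathbf A^T\hat{\mathbf x}^i=\tilde{\mathbf u}^*$. It is a fixed point of $\Gamma$, and hence the minimizer. By regularity, the entries of $\mathbf A\tilde{\mathbf u}^*+\mathbf b$ are uniformly bounded away from zero.

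Let $F=\sum_{i=0}^{N-1}F_i$, with separate variables for each $i$, and let $\mathbf x_t$ be its TwIST run. Since $\Gamma(\mathbf x_t)\ge\mathbf 0$, there is an $R$, independent of the weights, that bounds the norm of the full vector $\mathbf b$ and satisfies

$$F(\Gamma(\mathbf x_t))\le R-1\quad\text{for all }t,\qquad\inf F\ge-R. \tag{16}$$

Choose an integer $\lambda_0$ large enough for (15) and for Proposition 2. Give the monitors weight $\lambda_0+W$, and all other rows weight $\lambda_0$. The integer $W$ is chosen next.

### C.3. Making the Objective Decrease

By Proposition 1 (b), equation (15), and stability of the filter (4),
$$\mathbf x^i_t=\bar{\mathbf x}_{t+i}+O(\nu^t),\qquad t\le t^*.$$
Here $\bar{\mathbf x}$ is $N$-periodic, does not depend on $i$, and vanishes in the loading rows. Consequently,
$$F_i(\mathbf x^i_t)=P_{t+i}+O(\nu^t)+2W\pi^i_t,$$
where $P$ is $N$-periodic and $\pi_t^i$ is the sum of the negative parts of the two monitor coordinates. The error term does not depend on $W$. The sum $\sum_iP_{t+i}$ is constant in $t$.

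By Proposition 1 (c), for $3\le t\le t^*$, monitor $l$ in copy $i$ equals $\xi_{t-3+i-l}+O(t\rho^t)$, where
$$\xi_s=c\sum_{k\in\mathbb Z,\ kN<s}\tau^k\,(s-kN)(-\rho)^{s-kN-1},\qquad c>0.$$
Indeed, the two sequences satisfy the same stable recursion from time $3$ on. The series converges because $\rho^N<\tau$.

Since $N$ is even, $\xi_s$ is nonzero and has sign $(-1)^{s-1}$. Also $\xi_{s+N}=\tau\xi_s$. Thus $\pi_s=(\xi_s)_-+(\xi_{s-1})_-$ is positive and satisfies $\pi_{s+N}=\tau\pi_s$. It follows that, for some $c'>0$,
$$\sum_i(\pi^i_t-\pi^i_{t+1})=(1-\tau)\pi_{t-3}+O(t\rho^t)\ge c'\nu^t,\qquad t_0\le t<t^*,$$
where $t_0$ does not depend on $W$. Choose $W$ so large that $F(\mathbf x_{t+1})<F(\mathbf x_t)$ throughout this range.

To handle the first $t_0$ steps, append one more variable $s$, with objective
$$F_{\rm aux}(s)=\tfrac\kappa2(s-B)^2+2s_-,\qquad B>0.$$
Its TwIST run from zero is $s_t=B(1-\varepsilon_t)$, where
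$$\varepsilon_t=(1+c''t)\rho^t,\qquad c''=4/\beta-1>0.$$
We have $\varepsilon_t-\varepsilon_{t+1}=\rho^t[\kappa+c''(1-\rho)t]>0$. Hence $s_t\ge0$, and $F_{\rm aux}(s_t)=\frac\kappa2B^2\varepsilon_t^2$ decreases strictly to zero.

For a large rational $B$, the objective $f=F+F_{\rm aux}$ therefore decreases strictly at every step $t<t^*$. We also require $B\varepsilon_2\ge1$ and $\kappa B^2>4R$. Finally, choose $n_0$ so that $F_{\rm aux}(s_t)\le1$ for all $t\ge N(n_0-1)$.

TwIST and MTwIST now agree up to time $t^*$. For $3\le t\le t^*$, Proposition 1 (b), equation (15) and $\|\mathbf A\|\le1$ show that the distance to the minimizer is at least $1$. For $t\le2$, the auxiliary variable gives the same bound. This proves (c).

If $T=\infty$, a fixed linear form of the iterate cycles through three distinct values forever. This proves (b).

### C.4. The Halting Case

Let $T<\infty$. Proposition 1 (a) and (15) show that TwIST converges to the minimizer. MTwIST also converges if it never falls back, or, by Lemma 1 (a), if it falls back infinitely often.

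In the remaining case, the first fallback is taken from a point of the TwIST run, at a time $t\ge t^*$. By (16) and the choice of $n_0$, it produces a point with $f\le R$. Monotonicity gives $F\le R$ and $F_{\rm aux}\le2R$ at all later times.

After the last fallback, both parts of the iterate obey (4). The main part converges by Proposition 2. The auxiliary variable stays positive because $\kappa B^2>4R$, so it obeys a stable affine recursion and converges too. This proves (a).

### C.5. The Two Regularizers

So far the regularizer has positive integer weights $\lambda_j$. Let $\mathbf E$ be the isometry that replaces $x_j$ by $\lambda_j^2$ copies of $x_j/\lambda_j$. Let $F'$ be the objective (7) with matrix $\mathbf E\mathbf U\mathbf E^T$, vector $\mathbf E\mathbf b$, and unit weights. Then
$$F'(\mathbf E\mathbf x)=F(\mathbf x),\qquad\Gamma'(\mathbf E\mathbf x)=\mathbf E\,\Gamma(\mathbf x).$$
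Both algorithms, and properties (a)–(c), therefore carry over to $F'+F_{\rm aux}$. This objective has the form
$$\tfrac12\mathbf x^T\mathbf Q\mathbf x-\mathbf c_n^T\mathbf x+\|\mathbf x\|_1+\text{constant}.$$

The spectrum of the fixed rational matrix $\mathbf Q$ lies in $[\kappa,1]$. It contains $\kappa$ because of the auxiliary variable, and $1$ because $\mathbf A$ has more rows than columns. Rational diagonalization and sums of squares give a rational $\mathbf K$ with $\mathbf K^T\mathbf K=\mathbf Q$. The vectors $\mathbf y_n=\mathbf K\mathbf Q^{-1}\mathbf c_n$ are rational, bounded and computable. This finishes the $\ell^1$ case.

For TV, let $p$ be the number of variables of $F'$. Write $\mathbf x\in\mathbb R^{2p}$ as $x_{2j-1}=s_j-d_j$, $x_{2j}=s_j+d_j$, so that $\|\mathbf x\|^2=2\|\mathbf s\|^2+2\|\mathbf d\|^2$. Then
$$\Phi(\mathbf x)\ge\widetilde\Phi(\mathbf x):=2\|\mathbf d\|_1+\sum_{j<p}(x_{2j+1}-x_{2j}),$$
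with equality on the set $\Omega$ where all $x_{2j+1}\ge x_{2j}$.

Put $\mathbf j=(1,2,\dots,p)$. Choose rational $\mathbf K$ and $\mathbf y_n$, as above, so that the objective with regularizer $\widetilde\Phi$ is, up to a constant,
$$\tilde f=2F'(\mathbf d)+\kappa\|\mathbf s-B\mathbf j\|^2.$$
Here $\mathbf K^T\mathbf K$ acts as $\mathbf I-\mathbf E\mathbf U\mathbf E^T$ on $\mathbf d$ and as $\kappa\mathbf I$ on $\mathbf s$. Drop the same constant from $f$, so that $f\ge\tilde f$, with equality on $\Omega$. It follows that $\Gamma(\mathbf x)=\widetilde\Gamma(\mathbf x)$ whenever $\widetilde\Gamma(\mathbf x)\in\Omega$.

The TwIST run for $\tilde f$ consists of the run for $F'$ and of $\mathbf s_t=B(1-\varepsilon_t)\mathbf j$. The step $\widetilde\Gamma$ sends $\mathbf s$ to $(1-\kappa)\mathbf s+\kappa B\mathbf j$. The vector $\mathbf d$ is bounded independently of $B$, and $1-\varepsilon_t\ge\kappa$ for $t\ge1$. For large $B$, the run and its image under $\widetilde\Gamma$ therefore lie in $\Omega$.

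The same holds for the sublevel set $\{\tilde f\le2R\}$, on which $\mathbf d$ and $\mathbf s-B\mathbf j$ are bounded independently of $B$. This set contains $\{f\le2R\}$.

Thus the two objectives and their shrinkage steps agree at all iterates considered in C.3 and C.4. Those arguments apply to $f/2$, with $\frac\kappa2\|\mathbf s-B\mathbf j\|^2$ in place of $F_{\rm aux}$. ∎
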